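# Optimal Source Anonymity for Random Walk Decentralized Learning on Expanders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random walk-based decentralized learning, a user can hide the authorship of an update by encrypting the model for a randomly chosen destination. The destination, however, knows how long the walk has been away from it. Egger, Lage, Bitar and Wachter-Zeh bounded the effect of this side information on random regular graphs under three approximations. We analyze the same protocol without approximations on every 2-connected bounded-degree expander with $N$ nodes, and determine the optimal entropy loss up to a constant factor. With an explicit destination distribution, the posterior entropy of the source is at least $\log(N-1)-O(1/(N\sqrt{\delta'}))$ with probability $1-\delta'$, for $\delta'$ down to order $(\log N)^4/N^2$. For $\delta'$ below a constant, no time-invariant choice of destinations has a loss of smaller order. The optimal average loss is $\Theta(\sqrt{\log N}/N)$. In the anonymity measure of Egger et al., the loss is $O(1/N)$.

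## I. Introduction

Random walk-based learning trains a model by passing it along the edges of a communication graph, with one user updating it at a time [2]. It needs no server and little communication, but the updates carry information about private data. The usual protection is added noise, analyzed through differential privacy [3], [4], which costs accuracy.

Egger, Lage, Bitar and Wachter-Zeh [1] proposed hiding the author of an update instead. The updating user, called the source, encrypts the model for a random destination, and the random walk (RW) carries the ciphertext until it reaches that destination. The destination can use the time $\kappa'$ since the previous visit of the RW to guess the source.

Their main result [1, Thm. 3] concerns random regular graphs (RRGs) and destinations at distances in $[\ell_1,\ell_2]$. It states that, with probability $1-\delta'$, a distribution describing the possible sources has entropy at least
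$$(1-\rho)\log(\ell_2-\ell_1+1)+\rho\log\rho-\rho, \tag{1}$$
where $\rho$ bounds a total variation distance. The result uses approximate formulas for hitting and return times and three assumptions that discard parts of these distributions. It evaluates likelihoods on a window around a conditional mean hitting time, rather than the posterior of the source. No converse is given.

Source anonymity has also been studied for gossip protocols, on complete graphs [5] and on expanders [6]. There, curious nodes observe a single rumor whose starting time they do not know. Neither the design of a destination distribution nor the return time of a continuing walk arises in that setting.

We keep the protocol and the side information of [1] and strengthen its main theorem in three ways.

1. We treat the exact steady state of the protocol on all 2-connected bounded-degree expanders. These include RRGs with high probability.
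2. We bound the entropy of the true posterior over all $N-1$ possible sources and prove matching converses (Theorems 1 and 2).
3. In the window measure of [1], we reduce the loss to $O(1/N)$ with failure probability $O(\log N/N)$ (Theorem 3). For fixed $\delta'$, the argument behind (1) gives a loss of order $\ell_2\log N/(N\delta')$.

The main difficulty is that updates happen at hitting times. The trajectory before an update is therefore not an ordinary RW, and its law depends on all earlier destination choices. We control it through a renewal equation.

## II. Model and Anonymity Notion

The users are the nodes of a graph $\mathcal G=(\mathcal V,\mathcal E)$ with $|\mathcal V|=N$. The RW has a symmetric transition matrix $P$, with $P(x,y)=0$ for distinct non-adjacent nodes.

**Definition 1.** Let $c\ge3$ and $0<\sigma<1$. The pair $(\mathcal G,P)$ is a *$(c,\sigma)$-expander* if

- $P(x,y)\ge1/c$ on every edge,
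- all eigenvalues of $P$ other than the simple eigenvalue $1$ lie in $[-\sigma,\sigma]$, and
- $\mathcal G$ stays connected when any one node is deleted.

For fixed $c\ge3$ and $2\sqrt{c-1}/c<\sigma<1$, the simple RW on a random $c$-regular graph satisfies Definition 1 with probability tending to one. The eigenvalue bound is Friedman's theorem [7], and such a graph is $c$-connected with probability tending to one [8, Ch. 7]. The definition also covers Metropolis walks on irregular graphs.

Throughout, $(\mathcal G,P)$ is a $(c,\sigma)$-expander and $N$ is sufficiently large in terms of $(c,\sigma)$. All constants, including those in $O,\Omega,\Theta,\lesssim,\gtrsim,\asymp$, depend only on $(c,\sigma)$. Logarithms are natural. We write $\mathbb P_x$ for the law of the RW started at $x$. The first time $t\ge0$ at which it visits $j$ is $T_j$, and the first such time $t\ge1$ is $T_j^+$.

A *scheme* is an irreducible stochastic matrix $p$ with zero diagonal. After its update, node $i$ selects destination $j$ with probability $p(i,j)$. The RW runs until it first hits $j$, which then performs the next update. Irreducibility means that every user takes part in the training. As in the analysis of [1], schemes are time-invariant.

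We study the steady state. The updating nodes $(i_g)_{g\in\mathbb Z}$ form a stationary Markov chain with kernel $p$ and marginal $\nu$. Given these nodes, the trajectory consists of independent *legs*, where leg $g$ is an RW from $i_g$ stopped at $i_{g+1}$. Let $S=i_0$ be the source and $J=i_1$ the destination. Then
$$\Pr(S=i\mid J=j)=\bar p(j,i)\triangleq\nu(i)p(i,j)/\nu(j).$$

For $j\ne S$, let $B_j$ be the time from the last visit to $j$ until the update at $S$. The destination observes the return time $\kappa'$, which is $B_J$ plus the length of leg $0$. Its posterior and the resulting entropy loss are
$$W_{j,r}(i)\triangleq\Pr(S=i\mid J=j,\kappa'=r),\qquad \Delta_j(r)\triangleq\log(N-1)-H(W_{j,r}).$$
Note that $\Delta_j(r)=D(W_{j,r}\Vert\mathsf U_j)$, where $\mathsf U_j$ is uniform on $\mathcal V\setminus\{j\}$. Posterior entropy as a measure of anonymity goes back to [9], [10].

**Definition 2.** A scheme is *$(\alpha,\delta')$-private* if, for every $j\in\mathcal V$,
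$$\Pr\big(H(W_{j,\kappa'})\ge\alpha\mid J=j\big)\ge1-\delta'.$$
The supremum of the achievable $\alpha$ over all schemes is denoted by $\alpha^\star(\delta')$.

The window measure of [1] is treated in Section V.

## III. Destination Selection on Expanders

We first collect estimates on hitting times and then define the scheme. All proofs are in the Appendix.

### A. On the First Hitting Time of Expanders

On a general expander, hitting times are not determined by distance. We measure proximity by the expected number of early visits. Let
$$\tau\triangleq\Big\lceil\frac{12\log N}{\log(1/\sigma)}\Big\rceil,\qquad \eta\triangleq\frac\tau N,\qquad q(x,y)\triangleq\sum_{t=0}^{\tau}P^t(x,y).$$
The matrix $q$ is symmetric, has row sums $\tau+1$, and satisfies $q(x,x)\ge1$.

**Lemma 1.** *For all $x,y\in\mathcal V$, the following hold.*

*(i) $\eta/4\le q(x,y)\lesssim1$, and $\mathbb P_x(T_y\le t)\asymp\sum_{m=0}^tP^m(x,y)$ for $t\le\tau$.*

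*(ii) For $8\eta\le s\le1$,*
$$\frac1{3cs}\le\big|\{y:q(x,y)\ge s\}\big|\le\frac4{(1-\sigma)s}.$$

*(iii) For $(\log N)^2/N\le\epsilon\le1$, we have $\sum_{y:\,q(x,y)<\epsilon}q(x,y)^2\lesssim\epsilon$.*

Bounding the level sets of a potential through expansion is a known technique; see, e.g., [11].

Whenever a destination $j$ is fixed, we write $q_i\triangleq q(i,j)$ and $f_i(t)\triangleq\mathbb P_i(T_j=t)$. Let $Q_j$ be the restriction of $P$ to $\mathcal V\setminus\{j\}$, let $\lambda=1-\gamma$ be its largest eigenvalue, and let $\Gamma_j\triangleq\sum_{t\ge0}Q_j^t$.

**Lemma 2.** *We have $\gamma\asymp1/N$. There is an eigenvector $\phi$ of $Q_j$ for $\lambda$ such that, for all $i\ne j$, we have $\phi(i)\asymp1$, $\phi(i)=1+O(q_i)$, and*
$$f_i(t)=\gamma\lambda^{t-1}\phi(i)\big(1+O(N^{-4})\big)=\gamma\lambda^t\big(1+O(q_i)\big)\qquad(t>\tau). \tag{2}$$
*Moreover, $\mathbb P_i(T_j>t)\lesssim\lambda^t$ for all $t$, $\mathbb E_i[T_j]\asymp N$, and all entries of $\Gamma_j$ are $O(1)$.*

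Lemma 2 is a pointwise version of the classical exponential approximation of hitting times [12]–[14]. Its proof uses interlacing and the near-constant top eigenvector of the killed walk, as does [6]. Lemmas 1 and 2 give
$$\mathbb P_i(T_j\le r)\lesssim q_i+r/N\ \text{ for all }r,\qquad \mathbb P_i(T_j\le r)\asymp q_i+r/N\ \text{ for }2\tau\le r\le N. \tag{3}$$
Lemma 2 also shows that every scheme has mean iteration time $\Theta(N)$. The choice of scheme thus affects the runtime by at most a constant factor.

### B. Source Anonymity without Side Information

For $(\log N)^2/N\le\epsilon\le1$, define
$$\mathcal A_i\triangleq\{j:q(i,j)<\epsilon\},\qquad p_\epsilon(i,\cdot)\triangleq\text{the uniform distribution on }\mathcal A_i .$$
The threshold $\epsilon$ takes the role of the minimum distance $\ell_1$ in [1].

**Lemma 3.** *The matrix $p_\epsilon$ is a scheme, and $\bar p_\epsilon=p_\epsilon\le2/N$ entrywise. Given $J=j$, the source is uniform on $\mathcal A_j$, and*
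$$\log|\mathcal A_j|\ge\log(N-1)-O\big(1/(N\epsilon)\big).$$

## IV. Source Anonymity under Side Information

Fix $j$. For $i\ne j$, let $b_i(u)\triangleq\Pr(B_j=u\mid S=i)$. Given $S$, the past is independent of $J$ and of leg $0$. Hence
$$\Pr(S=i,\kappa'=r\mid J=j)=\bar p(j,i)L_r(i),\qquad L_r(i)\triangleq\sum_{u=1}^{r-1}b_i(u)f_i(r-u). \tag{4}$$

To describe $b_i$, we condition on the leg that ends at $i$. For $h\notin\{i,j\}$, let
$$k_i(u)\triangleq\mathbb P_j(T_i=u<T_j^+),\qquad F_{hi}(w)\triangleq\mathbb P_h(T_i=w<T_j),\qquad \psi_i\triangleq\sum_{x\ne i}\bar p(i,x)\Gamma_i(x,j).$$

**Lemma 4.** *For every scheme and all $i\ne j$,*
$$b_i(u)=\psi_ik_i(u)+\sum_{h\ne i,j}\bar p(i,h)\sum_{w=1}^{u-1}F_{hi}(w)\,b_h(u-w). \tag{5}$$
*Moreover, $\psi_i\lesssim1$ and $\sum_{u\le r}k_i(u)\gtrsim\mathbb P_i(T_j\le r)$ for all $r$.*

The terms of (5) depend on how quickly the RW finds $i$, which can differ between nodes by a constant factor. The next lemma is the key step. It shows that this dependence cancels in the steady state, up to an error governed by the proximity of $i$ to $j$.

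**Lemma 5.** *Suppose $\bar p\le2/N$ entrywise, and let $\beta_i(u)\triangleq b_i(u)/(\gamma\lambda^u)$. Then*
$$\sum_{u=1}^r|\beta_i(u)-1|\lesssim Nq_i\Big(1+\frac rN\Big)^2\quad(r\ge1),\qquad \beta_i(u)\lesssim\Big(1+\frac uN\Big)^2\quad(u>\tau).$$

This gives the likelihood estimate needed for achievability.

**Proposition 1.** *Suppose $\bar p\le2/N$ entrywise, and let $\omega(r)\triangleq(N+r)^2/(Nr)$. Then*
$$L_r(i)=\gamma^2r\lambda^r\big(1+O(q_i\,\omega(r))\big)\qquad(r\ge3\tau), \tag{6}$$
$$\Pr(\kappa'\le r\mid S=i,J=j)\lesssim(q_i+r/N)^2\qquad(r\le N). \tag{7}$$

For the converses, we need a lower bound that holds for every scheme with a small loss.

**Proposition 2.** *There are constants $c_0,c_1\in(0,1)$ with the following property. If $d_{\rm TV}(\bar p(x,\cdot),\mathsf U_x)\le c_0$ for all $x$, then for all $i\ne j$,*
$$\Pr(B_j\le r\mid S=i)\gtrsim\mathbb P_i(T_j\le r)\qquad(r\ge1), \tag{8}$$
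$$L_r(i)\ge\frac{c_1}N\Big(q_i+\frac rN\Big)\qquad(4\tau\le r\le N). \tag{9}$$

These estimates indicate the right scale. A guarantee with failure probability $\delta'$ must cover return times as short as about $N\sqrt{\delta'}$. At such times, sources with $q_i$ well above $\sqrt{\delta'}$ stand out. There are about $1/\sqrt{\delta'}$ of them, and excluding them costs about $1/(N\sqrt{\delta'})$ in entropy. Our main result shows that this exclusion suffices and that no reweighting does better.

**Theorem 1.** *There are constants $C_0\ge1$ and $\delta_0>0$ such that the following hold whenever $C_0(\log N)^4/N^2\le\delta'<1$.*

*(i) The scheme $p_\epsilon$ with $\epsilon=\sqrt{\delta'/C_0}$ is $(\alpha,\delta')$-private with*
$$\alpha=\log(N-1)-O\Big(\frac1{N\sqrt{\delta'}}\Big).$$

*(ii) If also $\delta'\le\delta_0$, no scheme has a loss of smaller order. That is,*
$$\alpha^\star(\delta')=\log(N-1)-\Theta\Big(\frac1{N\sqrt{\delta'}}\Big).$$

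When the entropy is averaged over the side information, a different threshold is optimal.

**Theorem 2.** *Over all schemes $p$,*
$$\sup_p\min_{j}H(S\mid\kappa',J=j)=\log(N-1)-\Theta\Big(\frac{\sqrt{\log N}}N\Big).$$
*This order is attained by $p_\epsilon$ with $\epsilon=(\log N)^{-1/2}$.*

Choosing the destination uniformly among all other nodes is not optimal in general.

**Corollary 1.** *Under the scheme $p(i,\cdot)=\mathsf U_i$, the posterior entropy is at most $\log c$ with probability $\Omega(1/N)$, so the average loss is $\Omega(\log N/N)$. Under $p_\epsilon$ with $\epsilon=(\log N)^2/N$, it is $\log(N-1)-o(1)$ except with probability $O((\log N)^4/N^2)$.*

## V. Evaluation in the Window Measure

For a direct comparison with (1), we evaluate the quantity of [1, Def. 1] with the side information of [1, Sec. IV]. Given $\kappa'=r$, let $E_{i,j}\triangleq\mathbb E_i[T_j\mid T_j\le r]$. Define a distribution on $\mathcal V\setminus\{j\}$ by
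$$\widetilde W_{j,r}(i)\ \propto\ p(i,j)\,\mathbb P_i\big(|T_j-\lfloor E_{i,j}\rfloor|\le\delta\big).$$
The rounding makes each window contain $2\delta+1$ integers, as in the computations of [1]. We use the exact hitting time distribution.

**Theorem 3.** *Let $\epsilon=1/c$ and let $0\le\delta\le\tau$ be an integer. There is a constant $C_1$ such that, under $p_\epsilon$, for every $j$ and every $r\ge r_0\triangleq C_1\sqrt{N\log N}$,*
$$H(\widetilde W_{j,r})\ge\log(N-1)-O(1/N).$$
*Moreover, $\Pr(\kappa'<r_0\mid J=j)=O(\log N/N)$.*

Like the scheme of [1], this scheme never selects a neighbor. Under that restriction the entropy is at most $\log(N-2)$, so the order $1/N$ is optimal.

For fixed $\delta'\le1/2$, inserting the parameters from the proof of [1, Thm. 3] into [1, Thm. 1] gives $\rho$ of order $\ell_2/(N\delta')$. The loss in (1) is then of order $\ell_2\log N/(N\delta')$, measured from uniformity over the admissible distances. The loss in Theorem 3 is measured from uniformity over all other nodes, has no logarithmic factor, and does not depend on $\delta'$. Under the approximate return time law [1, Eq. (6)], the event $\kappa'<r_0$ has probability $O(\sqrt{\log N/N})$, so the improvement persists under that law.

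**Remark 1.** The window measure can overstate anonymity. For $\delta'\asymp\log N/N$, it reports a loss of $O(1/N)$. By Theorem 1, the true loss of every scheme at that confidence is $\Omega(1/\sqrt{N\log N})$.

## VI. Conclusion

We determined how much source anonymity the choice of destination can provide against a destination that knows the return time. On expanders, choosing uniformly outside a level set of $q$ is order-optimal, both with high probability and on average. The constants were not optimized. Time-varying schemes and stronger observers, such as coalitions or nodes that use their entire history, are not covered by our results.

## Appendix

We use the following consequences of Definition 1 and the choice of $\tau$. For all $x,y,t$ and every vector $g$,
$$|P^t(x,y)-1/N|\le\sigma^t,\qquad \sigma^{\tau/2}\le N^{-6},\qquad \langle g,(I-P)g\rangle\ge(1-\sigma)\Big(1-\frac{|\operatorname{supp}g|}N\Big)\|g\|^2. \tag{10}$$
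The last inequality combines the spectral gap with $\langle g,\mathbf 1\rangle^2\le|\operatorname{supp}g|\,\|g\|^2$.

### A. Proof of Lemma 1

(i) By (10), $P^t(x,y)\ge1/(2N)$ for $t\ge\tau/2$, so $q\ge\eta/4$. Also $q\le(1-\sigma)^{-1}+(\tau+1)/N$. For $t\le\tau$, the union bound and the strong Markov property give
$$\mathbb P_x(T_y\le t)\le\sum_{m=0}^tP^m(x,y)\le\mathbb P_x(T_y\le t)\,q(y,y).$$

(ii) Let $u=q(x,\cdot)$ and $U=\{y:u(y)\ge s\}$. Then $x\in U$, and
$$(I-P)u=\mathbf 1_{\{x\}}-P^{\tau+1}(x,\cdot). \tag{11}$$

For the upper bound, let $g=\min\{(u-s/2)_+,s/2\}$. Its support has at most $2(\tau+1)/s\le N/2$ elements. Since $g$ is a nondecreasing 1-Lipschitz function of $u$, we have $(g(y)-g(z))^2\le(g(y)-g(z))(u(y)-u(z))$ for all $y,z$. With (10) and (11), this gives
$$\frac{1-\sigma}2\cdot\frac{s^2}4|U|\le\langle g,(I-P)g\rangle\le\langle g,(I-P)u\rangle\le\frac s2 .$$

For the lower bound, sum (11) over $U$ and use the symmetry of $P$:
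$$1-\frac{2|U|}N\le\sum_{y\in U,\,z\notin U}P(y,z)\big(u(y)-u(z)\big).$$
For $z\notin U$, (11) gives $(Pu)(z)\le s+2/N\le2s$. Every neighbor $y$ of such a $z$ therefore has $u(y)\le2cs$. The right side is thus at most $2cs|U|$, and $1\le(2cs+2/N)|U|\le3cs|U|$.

(iii) The terms with $q<8\eta$ contribute at most $64\tau^2/N\lesssim\epsilon$. By (ii), the terms with $s\le q<2s$ contribute $O(s)$. Summing over $s=2^k\cdot8\eta<\epsilon$, $k\ge0$, gives $O(\epsilon)$. ∎

### B. Proof of Lemma 2 and Lemma 3

Let $Z\subset\mathcal V$ have one or two elements. Let $Q$ be the restriction of $P$ to $\mathcal V\setminus Z$, with largest eigenvalue $\mu$ and a corresponding nonnegative unit eigenvector $v$.

The Rayleigh quotient of the constant vector gives $\mu\ge1-|Z|/(N-|Z|)$. Applying (10) to $v$, extended by zero, gives $1-\mu\ge(1-\sigma)/N$. By Cauchy interlacing, the other eigenvalues of $Q$ lie in $[-\sigma,\sigma]$. Thus, in operator norm,
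$$\frac{1-\sigma}N\le1-\mu\le\frac3N,\qquad\|Q^t-\mu^tvv^\top\|\le\sigma^t. \tag{12}$$
Since $\mu\ge\sqrt\sigma$, we also have
$$\sum_{t\ge\tau}(\sigma/\mu)^t\lesssim N^{-6}. \tag{13}$$

Take $Z=\{j\}$ and $\phi=\langle v,\mathbf 1\rangle v$. Then
$$\mathbb P_i(T_j>t)=\lambda^t\phi(i)+O(\sqrt N\sigma^t). \tag{14}$$
At $t=\tau$, the left side is $1-O(q_i)$ and $\lambda^\tau=1-O(\eta)$. As $\eta\le4q_i$, we get $\phi(i)=1+O(q_i)$, and in particular $\phi\lesssim1$.

By Lemma 1(ii), it follows that $\phi\ge1/2$ outside a set of at most $n_0=O(1)$ nodes. Since $\mathcal G-j$ is connected, every $i\ne j$ is joined to a node outside this set by a path in $\mathcal G-j$ of length at most $n_0$. The eigenvalue equation gives $\phi(x)\ge\phi(y)/c$ for adjacent $x,y\ne j$. Hence $\phi\ge c^{-n_0}/2$.

Taking differences in (14) and using (13) proves (2). The tail bound and $\mathbb E_i[T_j]\asymp N$ follow from (14) for $t\ge\tau$ and from $\lambda^t\asymp1$ for $t\le\tau$. Finally, $v=\phi/\|\phi\|$ has entries $O(N^{-1/2})$, so
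$$\Gamma_j(x,y)\le v(x)v(y)/\gamma+(1-\sigma)^{-1}\lesssim1.$$
This proves Lemma 2.

For Lemma 3, note that $i\notin\mathcal A_i$, and that $N-|\mathcal A_i|\lesssim1/\epsilon=o(N)$ by Lemma 1(ii). This gives $p_\epsilon\le2/N$ and the bound on $\log|\mathcal A_j|$. The relation $j\in\mathcal A_i$ is symmetric and any two of the sets $\mathcal A_i$ intersect, so $p_\epsilon$ is irreducible. It is reversible with $\nu(i)\propto|\mathcal A_i|$, so $\bar p_\epsilon=p_\epsilon$. ∎

### C. Proof of Lemma 4 and Proposition 2

Given $S=i$, the previous leg starts at $h$ with probability $\bar p(i,h)$. The probability that it visits $j$ for the last time at step $t\ge0$ and ends $u$ steps later is $Q_i^t(h,j)k_i(u)$. Summing over $t$ and $h$, including $h=j$, gives the first term of (5).

Otherwise, the leg avoids $j$ and has some length $w$. Given $h$, the earlier trajectory is independent of this leg and, by stationarity, has the law that defines $b_h$. This gives the second term.

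The bound $\psi_i\lesssim1$ follows from Lemma 2. Reversing paths gives $k_i(u)=\mathbb P_i(T_j=u<T_i^+)$. Decomposing a path from $i$ to $j$ at its last visit to $i$ then gives
$$\mathbb P_i(T_j\le r)\le\Gamma_j(i,i)\sum_{u\le r}k_i(u).$$
This proves Lemma 4.

For Proposition 2, symmetry gives $\sum_{x\ne i}\Gamma_i(x,j)=\mathbb E_j[T_i]\gtrsim N$. The function $\Gamma_i(\cdot,j)$ is therefore $O(1)$ and has mean $\Omega(1)$ under $\mathsf U_i$. Hence $\psi_i\gtrsim1$ if $c_0$ is small enough. Now $b_i\ge\psi_ik_i$ and Lemma 4 give (8).

For $4\tau\le r\le N$ and $u\le r/2$, Lemma 2 gives $f_i(r-u)\gtrsim1/N$. Keeping only these terms in (4) and applying (8) and (3) gives (9). ∎

### D. Proof of Lemma 5

Define
$$a_i(u)\triangleq\psi_ik_i(u),\qquad F_i(w)\triangleq\sum_{h\ne i,j}\bar p(i,h)F_{hi}(w),\qquad \zeta_i(u)\triangleq\frac{a_i(u)}{\gamma\lambda^u}+\sum_{w<u}\lambda^{-w}F_i(w)-1 .$$
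The quantity $\zeta_i$ is the error made by substituting $\beta\equiv1$ into (5). We show that it is small and then bound its propagation. We use $\eta\lesssim q_i\lesssim1$ throughout.

*Step 1: Two normalizations.* The previous leg either visits $j$ or avoids it, so
$$\sum_{u\ge1}\big(a_i(u)+F_i(u)\big)=1. \tag{15}$$

The Doob transform $Q_j(x,y)\phi(y)/(\lambda\phi(x))$, cf. [14], is an irreducible stochastic matrix on $\mathcal V\setminus\{j\}$. Under it, the hitting time of $i$ from $h$ has the law
$$\widehat F_{hi}(w)\triangleq\lambda^{-w}F_{hi}(w)\,\phi(i)/\phi(h),$$
which therefore sums to one. Since $\sum_h\bar p(i,h)q_h\le2(\tau+1)/N$ and $\bar p(i,j)\le2/N$, Lemma 2 gives
$$\sum_{w\ge1}\lambda^{-w}F_i(w)=\frac1{\phi(i)}\sum_{h\ne i,j}\bar p(i,h)\phi(h)=1+O(q_i). \tag{16}$$

We also have the bounds
$$a_i(u)\lesssim P^u(i,j),\qquad F_i(w)\le\frac2N\sum_{h\ne j}Q_j^w(h,i)=\frac2N\,\mathbb P_i(T_j>w)\lesssim\frac{\lambda^w}N. \tag{17}$$
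By (17), the terms with index at most $\tau$ contribute $O(q_i)$ to each of (15) and (16).

*Step 2: The substitution error.* Let $Q$ be the restriction of $P$ to $\mathcal V\setminus\{i,j\}$, let $\mu$ be its largest eigenvalue, and let $z=\mu/\lambda$. Since $Q$ is a proper principal submatrix of the irreducible matrix $Q_j$, the Perron–Frobenius theorem gives $z<1$. By (12), $1-z\le3/N$.

For $u\ge2$, we have $k_i(u)=P(j,\cdot)Q^{u-2}P(\cdot,i)$ and $F_i(u)=\bar p(i,\cdot)Q^{u-1}P(\cdot,i)$. Here the vectors are restricted to $\mathcal V\setminus\{i,j\}$ and have Euclidean norm at most one. By (12), there are $A,A'\ge0$, independent of $u$, with
$$a_i(u)=A\mu^u+O(\sigma^u),\qquad F_i(u)=A'\mu^u+O(\sigma^u).$$

Insert these expansions into (15) and (16) for indices above $\tau$. Using (13), and that both $\mu^{\tau+1}$ and $z^{\tau+1}$ are $1-O(\eta)$, we obtain
$$A+A'=(1-\mu)\big(1+O(q_i)\big),\qquad A'=(1-z)\big(1+O(q_i)\big).$$
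Since $1-z=\lambda-\mu+O(N^{-2})$, subtraction gives $A=\gamma(1+O(q_i))$. Therefore, for $u>\tau$,
$$\frac{a_i(u)}{\gamma\lambda^u}=z^u+O(q_i),\qquad\sum_{w<u}\lambda^{-w}F_i(w)=1-\frac{A'z^u}{1-z}+O(q_i)=1-z^u+O(q_i).$$
The terms $z^u$ cancel, so $\zeta_i(u)=O(q_i)$ for $u>\tau$.

For $u\le\tau$, (17) gives $|\zeta_i(u)|\lesssim1+NP^u(i,j)$. Hence, for all $i\ne j$ and $r,u\ge1$,
$$\sum_{u\le r}|\zeta_i(u)|\lesssim q_i(N+r),\qquad|\zeta_i(u)|\lesssim1+N\sigma^u. \tag{18}$$

*Step 3: Propagation.* Let $e_i(u)\triangleq\phi(i)(\beta_i(u)-1)$. Equation (5) becomes
$$e_i(u)=\phi(i)\zeta_i(u)+\sum_{h\ne i,j}\bar p(i,h)\sum_{w<u}\widehat F_{hi}(w)\,e_h(u-w). \tag{19}$$

Consider the Markov chain $(h_n,\theta_n)_{n\ge0}$ started at $(i,0)$. From $(x,t)$, it moves to $(h,t+w)$ with probability $\bar p(x,h)\widehat F_{hx}(w)$, for $h\ne x,j$. With the remaining probability $\bar p(x,j)$, it is killed, and we set $\theta_n=\infty$ from then on. Since $\theta_n\ge n$, iterating (19) terminates and gives
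$$|\beta_i(u)-1|\lesssim|\zeta_i(u)|+\sum_{n\ge1}\mathbb E\big[|\zeta_{h_n}(u-\theta_n)|;\ \theta_n<u\big]. \tag{20}$$

Given the history of this chain, the next node takes any specified value with probability at most $2/N$. By (17) and $\phi\asymp1$, the next time increment takes any specified finite value with probability $O(1/N)$. In particular, for some constant $c_2>0$, each increment is at least $c_2N$ with conditional probability at least $1/2$. It follows that
$$M(r)\triangleq\sum_{n\ge0}\Pr(\theta_n<r)\le2\Big\lceil\frac r{c_2N}\Big\rceil\lesssim1+\frac rN.$$

Sum (20) over $u\le r$. In the $n$-th term, apply the first bound of (18) and condition on the history up to step $n-1$. This gives
$$\sum_{u\le r}|\beta_i(u)-1|\lesssim(N+r)\Big(q_i+M(r)\,\frac2N\sum_hq_h\Big)\lesssim Nq_i\Big(1+\frac rN\Big)^2 .$$

For the pointwise claim, the bound on the increments gives $\sum_{n\ge1}\Pr(\theta_n=t)\lesssim M(u)/N$ for every $t<u$. For $u>\tau$, (20) and the second bound of (18) now give
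$$|\beta_i(u)-1|\lesssim1+\frac{M(u)}N\sum_{v=1}^u(1+N\sigma^v)\lesssim\Big(1+\frac uN\Big)^2. \qquad ∎$$

### E. Proof of Proposition 1

Note that $r\,\omega(r)=N(1+r/N)^2$ and $\omega(r)\ge4$. Split $L_r(i)=\sum_{t=1}^{r-1}f_i(t)b_i(r-t)$ at $t=\tau$.

For $t\le\tau$, we have $r-t>\tau$. By Lemma 1(i) and the pointwise bound of Lemma 5, these terms sum to
$$O\big(q_i\gamma\lambda^r(1+r/N)^2\big)=\gamma^2r\lambda^r\,O\big(q_i\omega(r)\big).$$
By (2), the first bound of Lemma 5, and $\tau\lesssim Nq_i$, the other terms sum to
$$\gamma^2\lambda^r\big(1+O(q_i)\big)\sum_{u=1}^{r-\tau-1}\beta_i(u)=\gamma^2r\lambda^r\big(1+O(q_i\omega(r))\big).$$
This proves (6).

For $r\le N$, Lemma 5 gives $\Pr(B_j\le r\mid S=i)\le\gamma\sum_{u\le r}\beta_i(u)\lesssim q_i+r/N$. For every scheme, conditional independence gives
$$\Pr(\kappa'\le r\mid S=i,J=j)\le\Pr(B_j\le r\mid S=i)\,\mathbb P_i(T_j\le r). \tag{21}$$
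Together with (3), this proves (7). ∎

### F. Two Entropy Inequalities

**Lemma 6.** *(i) Let $w_i=1+\xi_i\ge0$ be weights on a finite set $\mathcal A$ with average $\bar w>0$. Let $W\propto w$ be the corresponding distribution, and let $V$ be the average of $\xi_i^2$. Then*
$$\bar w\,\big(\log|\mathcal A|-H(W)\big)\le V.$$
*In particular, $H(W)\ge\log|\mathcal A|-2V$ if $V\le1/4$.*

*(ii) If $D(W\Vert\mathsf U)<\mathsf U(\mathcal L)/8$ for distributions $W,\mathsf U$ and a set $\mathcal L$, then $\mathsf U(\mathcal L)/2\le W(\mathcal L)\le2\,\mathsf U(\mathcal L)$.*

*Proof.* (i) The left side is the average of $w_i\log w_i$ minus $\bar w\log\bar w$. Apply $w_i\log w_i\le w_i(w_i-1)$ and $\bar w\log\bar w\ge\bar w-1$. The last claim follows from $\bar w\ge1-\sqrt V$.

(ii) The function $\chi(x)=x\log x-x+1$ is nonnegative and convex, and $D(W\Vert\mathsf U)=\sum_i\mathsf U(i)\chi(W(i)/\mathsf U(i))$. Dropping the terms outside $\mathcal L$ and applying Jensen's inequality gives
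$$D(W\Vert\mathsf U)\ge\mathsf U(\mathcal L)\,\chi\big(W(\mathcal L)/\mathsf U(\mathcal L)\big).$$
Finally, $\chi>1/8$ outside $[1/2,2]$. ∎

### G. Proof of Theorem 1

*Achievability.* Use $p_\epsilon$ with any $(\log N)^2/N\le\epsilon\le1$, and condition on $J=j$. The source is uniform on $\mathcal A_j$, where $q_i<\epsilon$. By (7),
$$\Pr(\kappa'<\epsilon N\mid J=j)\lesssim\epsilon^2.$$
By (6) and (12),
$$\Pr(\kappa'>N/\epsilon\mid J=j)\lesssim\sum_{r>N/\epsilon}\frac1N\Big(1+\frac rN\Big)^2e^{-(1-\sigma)r/N}\lesssim\epsilon^2 .$$
Thus $\epsilon N\le\kappa'\le N/\epsilon$ with probability at least $1-C_0\epsilon^2$, for a constant $C_0\ge1$.

For $r\ge3\tau$, write $L_r(i)=\gamma^2r\lambda^r(1+\xi_i)$, and let $V_r$ be the average of $\xi_i^2$ over $\mathcal A_j$. By (4), $W_{j,r}(i)\propto1+\xi_i$ on $\mathcal A_j$. By (6) and Lemma 1(iii),
$$V_r\lesssim\omega(r)^2\,\epsilon/N. \tag{22}$$

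If $\epsilon N\le r\le N/\epsilon$, then $r\ge3\tau$ and $\omega(r)=N/r+2+r/N\le4/\epsilon$. Hence $V_r\lesssim1/(N\epsilon)=o(1)$. Lemma 6(i) and Lemma 3 give $\Delta_j(r)\lesssim1/(N\epsilon)$. Setting $\epsilon=\sqrt{\delta'/C_0}$ proves (i).

*Converse.* With $c_1$ from Proposition 2, let
$$R\triangleq\big\lceil N\sqrt{8\delta'/c_1}\,\big\rceil,\qquad s\triangleq\frac{700R}{c_1N},\qquad\Delta\triangleq\frac1{50cNs}\asymp\frac1{N\sqrt{\delta'}} .$$
For small enough $\delta_0$, we have $8\tau\le R\le N$, $8\eta\le s\le1/(6c)$, and $\Delta=o(1)$.

Suppose that some scheme is $(\log(N-1)-\Delta,\delta')$-private. Call a return time $r$ *good* for $j$ if it has positive probability given $J=j$ and $\Delta_j(r)\le\Delta$. The distribution $\bar p(j,\cdot)$ is a mixture of the posteriors $W_{j,r}$. By Pinsker's inequality, for every $j$,
$$d_{\rm TV}(\bar p(j,\cdot),\mathsf U_j)\le\delta'+\sqrt{\Delta/2}.$$
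This is at most $c_0$ if $\delta_0\le c_0/2$, so Proposition 2 applies. We derive contradictory bounds on the probability that the return time is short and good.

*Step 1: An upper bound for one destination.* A trajectory visits at most $R$ nodes in $R$ steps. Hence the numbers
$$X_{ij}\triangleq\Pr(B_j\le R\mid S=i)+\mathbb P_i(T_j\le R)$$
satisfy $\sum_{j\ne i}X_{ij}\le2R$ for every $i$. By averaging, some $j$ has $\sum_{i\ne j}X_{ij}\le2R$. Fix this $j$. All probabilities below are conditioned on $J=j$.

By Markov's inequality, the set $\mathcal M=\{i\ne j:X_{ij}\le4R/(N-1)\}$ has $\mathsf U_j(\mathcal M)\ge1/2$. Lemma 6(ii) gives $W_{j,r}(\mathcal M)\ge1/4$ for every good $r$. For $i\in\mathcal M$, the right side of (21) at $r=R$ is at most $(X_{ij}/2)^2\le5R^2/N^2$. Therefore,
$$\Pr(\kappa'\le R,\ \kappa'\text{ good})\le4\Pr(\kappa'\le R,\ S\in\mathcal M)\le20R^2/N^2. \tag{23}$$

*Step 2: Many short return times are good.* By (9), each integer $r\in[R/2,R]$ has probability at least $c_1R/(2N^2)$. At most $2\delta'N^2/(c_1R)\le R/4$ of these integers can thus fail to be good. At least $R/4$ of them are good.

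*Step 3: Each of them is too likely.* Let $\mathcal L=\{i\ne j:q_i\ge s\}$ and $\pi=\mathsf U_j(\mathcal L)$. By Lemma 1(ii) and $s\le1/(6c)$,
$$|\mathcal L|\ge\frac1{3cs}-1\ge\frac1{6cs},\qquad\text{so}\qquad\pi\ge\frac1{6cNs}. \tag{24}$$
Hence $\Delta<\pi/8$, and Lemma 6(ii) gives $\pi/2\le W_{j,r}(\mathcal L)\le2\pi$ for every good $r$. Averaging over $r$ gives $\bar p(j,\mathcal L)\ge(1-\delta')\pi/2\ge\pi/4$.

For good $r\in[R/2,R]$, (4) and (9) now give
$$2\pi\Pr(\kappa'=r)\ge\Pr(S\in\mathcal L,\ \kappa'=r)\ge\frac\pi4\cdot\frac{c_1s}N .$$
Summing over the good values from Step 2 yields
$$\Pr(\kappa'\le R,\ \kappa'\text{ good})\ge\frac R4\cdot\frac{c_1s}{8N}=\frac{700}{32}\cdot\frac{R^2}{N^2}.$$
This contradicts (23). Thus $\alpha^\star(\delta')\le\log(N-1)-\Delta$, which together with (i) proves (ii). ∎

### H. Proof of Theorem 2 and Corollary 1

Let $\overline\Delta_j\triangleq\mathbb E[\Delta_j(\kappa')\mid J=j]=\log(N-1)-H(S\mid\kappa',J=j)$.

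*Achievability.* Use $p_\epsilon$. By (7) and Lemma 1(i) and (iii), $\Pr(\kappa'<3\tau\mid J=j)\lesssim\epsilon/N$. On this event, the loss is at most $\log N$.

For $r\ge3\tau$, we have $\Pr(\kappa'=r\mid J=j)=\gamma^2r\lambda^r\bar w$, where $\bar w$ is the average of the weights $1+\xi_i$ from Appendix G. Lemma 3, Lemma 6(i) and (22) give
$$\begin{aligned}
\overline\Delta_j&\lesssim\frac1{N\epsilon}+\frac{\epsilon\log N}N+\sum_{r\ge3\tau}\gamma^2r\lambda^rV_r\\
&\lesssim\frac1{N\epsilon}+\frac{\epsilon\log N}N+\frac\epsilon N\sum_{r\ge1}\frac{(1+r/N)^4\lambda^r}r\ \lesssim\ \frac1{N\epsilon}+\frac{\epsilon\log N}N .
\end{aligned}$$
For $\epsilon=(\log N)^{-1/2}$, this is $O(\sqrt{\log N}/N)$.

*Converse.* Take any scheme and let $s=(\log N)^{-1/2}$. We may assume $\overline\Delta_j\le1/(50cNs)$ for all $j$, since otherwise we are done. By convexity, $D(\bar p(j,\cdot)\Vert\mathsf U_j)\le\overline\Delta_j$. By Pinsker's inequality, Proposition 2 applies.

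Fix $j$ and let $\mathcal L=\{i\ne j:q_i\ge s\}$. The estimate (24) holds for this $s$, so Lemma 6(ii) gives $\bar p(j,\mathcal L)\gtrsim1/(Ns)$.

Choose $t_1=O(\log\log N)$ with $\sigma^{t_1}/(1-\sigma)\le s/4$. For $i\in\mathcal L$, (10) gives
$$\sum_{t\le t_1}P^t(i,j)\ge s-s/4-\eta\ge s/2.$$
By Lemma 1(i) and (8), both $\mathbb P_i(T_j\le t_1)$ and $\Pr(B_j\le t_1\mid S=i)$ are $\Omega(s)$. By conditional independence,
$$\Pr(\kappa'\le2t_1\mid J=j)\gtrsim s^2\,\bar p(j,\mathcal L)\gtrsim s/N .$$
On this event, the source is within distance $2t_1$ of $j$. This leaves at most $c^{2t_1+1}=(\log N)^{O(1)}$ candidates, so the loss is at least $\frac12\log N$. Hence $\overline\Delta_j\gtrsim s\log N/N=\sqrt{\log N}/N$. This proves Theorem 2.

For Corollary 1, the uniform scheme has $\bar p(i,\cdot)=\mathsf U_i$, so Proposition 2 applies. For a neighbor $i$ of $j$, (8) gives $L_2(i)=b_i(1)f_i(1)\gtrsim1$. Thus $\Pr(\kappa'=2\mid J=j)\gtrsim1/N$. On this event, the source is one of at most $c$ neighbors of $j$. The second claim is Theorem 1(i) with $\delta'=C_0(\log N)^4/N^2$. ∎

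### I. Proof of Theorem 3

Let $r\ge r_0$ and $r'=\min\{r,N\}$. Let $m_r$ be the mean of the distribution proportional to $\lambda^t$ on the integers in $(\tau,r]$. It does not depend on $i$, and $m_r\asymp r'$. For $i\in\mathcal A_j$, let
$$x_i\triangleq\mathbb P_i(T_j\le\tau)\le q_i,\qquad y_i\triangleq\mathbb P_i(\tau<T_j\le r)\asymp r'/N .$$
By (2), the mean of $T_j$ given $\tau<T_j\le r$ is $m_r(1+O(N^{-4}))$. Since $x_i+y_i\le1$, it follows that
$$E_{i,j}\gtrsim y_im_r\gtrsim r'^2/N,\qquad|E_{i,j}-m_r|\le m_r\frac{x_i}{x_i+y_i}+O(\tau)\lesssim Nq_i .$$

For large enough $C_1$, the first bound gives $E_{i,j}\ge3\tau$, so the whole window lies above $\tau$. The second bound gives $\lambda^{\lfloor E_{i,j}\rfloor}=\lambda^{m_r}(1+O(q_i))$. By (2),
$$\mathbb P_i\big(|T_j-\lfloor E_{i,j}\rfloor|\le\delta\big)=\Big(\gamma\lambda^{m_r}\sum_{t=-\delta}^{\delta}\lambda^t\Big)\big(1+O(q_i)\big).$$

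Since $\epsilon$ is constant, $p_\epsilon(i,j)=(1+O(1/N))/N$ for $i\in\mathcal A_j$. Thus $\widetilde W_{j,r}(i)\propto1+O(q_i)$ on $\mathcal A_j$. Lemma 1(iii), Lemma 6(i) and Lemma 3 give $H(\widetilde W_{j,r})\ge\log(N-1)-O(1/N)$.

Finally, (7) and Lemma 1(iii) give
$$\Pr(\kappa'<r_0\mid J=j)\lesssim\frac1N+\frac{r_0^2}{N^2}\lesssim\frac{\log N}N. \qquad ∎$$
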